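\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\hT}{\widehat{\mathsf{T}}}
\newcommand{\kp}{\mathsf{p}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\kh}{\mathsf{h}}
\newcommand{\kK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
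\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Exact Optimality of Cutoff Loss Allocation\\ at Typical States of Large Well-Capitalized Banking Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ banks with independent Brownian reserves. Each default generates a loss $\alpha$, which a central planner divides among the survivors. The planner maximizes the expected number of survivors, or more generally a bounded, non-decreasing, concave terminal payoff that is the sum of a survival reward and a $C^1$ function. Guo and Yan proved that a cutoff rule, which charges only the richest banks, is optimal in the mean-field model, and left its asymptotic optimality for finite populations open. We show that the rule typically needs no finite-size correction at all. Suppose that the average reserve exceeds $\alpha$ by a fixed margin and that $N$ is large. Then the cutoff allocation is the unique optimal action at every state that satisfies a mild explicit bound on very small and very large reserves. For bounded initial reserves with a bounded empirical moment of order $-1/2$, every optimal control agrees with the cutoff rule at all defaults with probability at least $1-e^{-cN}$. Under the margin condition alone, the rule loses at most $e^{-cN}$ in value. The main difficulty is that the finite-population value function need not be monotone in increasing-concave order. We work with marginal values of capital instead.
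\end{abstract}

\section{Introduction}

\subsection{The problem and main results}
When a bank fails and no outside money is available, someone must decide which of the other banks pay. The decision matters because a bank that pays becomes more likely to fail in turn. Guo and Yan~\cite{GY} recently solved this problem for a continuum of banks: the largest reserves should be lowered to a common cutoff, and all others left alone. An actual system has finitely many members, and it is left open in \cite[Section~6]{GY} whether the rule is asymptotically optimal there. Our main result is that much more is true. In a large, well-capitalized system with moderate initial reserves, the optimal control \emph{is} the cutoff rule, outside an event of exponentially small probability.

We consider $N$ banks with reserves
\[
 X^i_t=x_i+B^i_t-L^i_t,\qquad i=1,\dots,N,
\]
where the $B^i$ are independent Brownian motions and $L^i$ is the cumulative loss charged to bank $i$. A bank is removed when its reserve reaches zero. At that moment the planner must divide a loss $\alpha>0$ among the remaining banks, and all of them fail if they cannot cover it. For a fixed horizon $T>0$, the objective is to maximize
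\[
 \EE\Big[\sum_{i\text{ alive at }T}f(X^i_T)\Big]
\]
over all adapted allocations. We use the following assumption throughout.

\begin{assumption}\label{ass}
The payoff has the form
\[
 f(x)=J\bone_{\{x>0\}}+\int_0^xg(y)\,dy,
\]
where $J>0$ and $g:[0,\infty)\to[0,\infty)$ is continuous, non-increasing and integrable. We set $g(\infty):=0$.
\end{assumption}

The choice $J=1$, $g=0$ gives the expected number of survivors. The class is narrower than the one in \cite{GY}, which allows $J=0$ and unbounded or non-smooth payoffs. We call a system \emph{well capitalized} if its average reserve is at least $\alpha+\delta$ for a fixed $\delta>0$. This is the finite counterpart of the mean condition in \cite{GY}. The three theorems described next concern well-capitalized systems and all sufficiently large $N$.

\paragraph{Exact optimality of the cutoff rule.}
Theorem~\ref{thm:exact} states that the cutoff allocation is the unique maximizer in the Bellman equation of the $N$-bank problem, at all times before $T$ and on an explicit set of states. This set contains every well-capitalized state with reserves in $[N^{-1/5},N^{1/5}]$, however they are distributed. Theorem~\ref{thm:path} then identifies the optimal control. If the initial reserves are bounded and have a bounded empirical moment of order $-1/2$, then with probability at least $1-e^{-cN}$ an optimal planner makes precisely the cutoff allocation at every default. In particular, any two payoffs in our class lead to the same optimal trajectory, outside an event of exponentially small probability.

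\paragraph{An exponentially small loss of value.}
Theorem~\ref{thm:regret} needs no condition on the individual reserves. From every well-capitalized state, the total expected payoff of the cutoff rule is within $e^{-cN}$ of the optimum. As a by-product, for the initial data of Theorem~\ref{thm:path}, the optimally controlled systems converge to the reflected free-boundary flow of \cite{GY} (Corollary~\ref{cor:mf}).

\medskip
The proof in \cite{GY} rests on the monotonicity of the value function in increasing-concave order, at fixed total resources. This monotonicity can fail for every $N\ge3$, however well capitalized the system is (Proposition~\ref{prop:schur}). The total loss is now random, and the planner may gain by sacrificing one weak bank to another in order to reduce its variance. We therefore prove only the inequality that is needed: a unit of capital is worth less in a rich bank than in any poorer one. A passage to the limit gives this up to an error $o(1)$. That is not enough, because the banks near the cutoff have almost equal reserves. We remove the error by following two banks until they meet, at which time their marginal values agree exactly by symmetry. If the poorer bank comes close to default first, a reflection argument shows that the two are well separated with conditional probability at least one half, and the limiting inequality is then strict.

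The threshold for $N$ comes from a compactness argument and is not explicit. We do not decide whether the cutoff rule is optimal for every $N$ and at every state.

\paragraph{Organization of the paper.}
After a discussion of earlier work, Section~\ref{sec:finite} formulates the control problem and states the results. Section~\ref{sec:marginal} derives identities and bounds for marginal values, uniformly in the number of banks. Section~\ref{sec:limit} identifies their large-population limit. Section~\ref{sec:compare} compares the marginal values of two banks up to exponentially small errors, and Section~\ref{sec:back} proves the main theorems. Section~\ref{sec:further} lists open questions. Two elementary estimates are proved in the Appendix.

\subsection{Related literature}

\paragraph{Systemic risk and loss allocation.}
Default contagion among Brownian banks is analyzed by Hambly, Ledger, and S\o jmark~\cite{HLS}, and its control by capital injections by Cuchiero, Reisinger, and Rigger~\cite{CRR}. The closest work is that of Guo and Yan~\cite{GY}. The model, the cutoff rule, its particle version and the resource martingale of Lemma~\ref{lem:surplus} are theirs. So are the obstacle formulation and the uniqueness argument that we adapt in Section~\ref{sec:flow}. Campbell, Hey, Moallemi, and Nutz~\cite{CHMN} prove that a related water-filling rule is optimal for finitely many accounts in a one-period deleveraging problem, where an allocation does not trigger further allocations.

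\paragraph{Convergence in mean-field control.}
Lacker~\cite{Lacker} gives a general limit theory, and Cardaliaguet, Daudin, Jackson, and Souganidis~\cite{CDJS} obtain algebraic rates. For smooth data, Cardaliaguet, Jackson, Mimikos-Stamatopoulos, and Souganidis~\cite{CJMS} show that values and optimal feedbacks converge at rate $1/N$ in a region of strong regularity. These results do not cover absorption combined with singular controls, and they conclude that the two optimizers are close rather than equal. For restless bandits with finitely many states, Gast, Gaujal, and Yan~\cite{GGY} obtain exponentially small optimality gaps under non-degeneracy conditions, by comparison with a relaxed problem. Our proof does not compare the finite system with the mean-field value.

\paragraph{Survival control and selection.}
McKean and Shepp~\cite{MS} study how to divide a drift between two Brownian firms and find that the best rule depends on the criterion. For many particles, Tang and Tsai~\cite{TT} prove Aldous' conjecture that pushing the laggard asymptotically maximizes the number of survivors. In Section~\ref{sec:flow} we take a hydrodynamic limit without knowing any regularity of the free boundary. This is in the spirit of Atar's work on particle systems with selection~\cite{Atar}.

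\paragraph{Majorization and coupling.}
Comparing two partial derivatives of a symmetric function is the Schur--Ostrowski criterion; see \cite{MOA}. Pathwise representations of the derivative of a singular control value go back at least to Karatzas and Shreve~\cite{KS}. Our Lemma~\ref{lem:reflect} is an elementary relative of Lawler's separation lemma for non-intersecting Brownian paths~\cite{Lawler}, and it plays the same role.

\section{The Finite-Population Control Problem}\label{sec:finite}

\subsection{Admissible controls and the Bellman recursion}
A \emph{state} is a vector $x\in\RR_+^n$, $n\ge0$, that lists the reserves of the banks not yet removed. It is \emph{interior} if all its coordinates are positive. We write $z\oplus y$ for the state $z$ with one more bank, whose reserve is $y$. Set
\[
 F(x):=\sum_if(x_i),\qquad \cR(x):=\sum_i(x_i-\alpha),\qquad
 \fD_N(\delta):=\bigcup_{n\le N}\{x\in\RR_+^n:\cR(x)\ge\delta N\}.
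\]
For $n=N$, membership in $\fD_N(\delta)$ means that the average reserve is at least $\alpha+\delta$.

An admissible system lives on a filtered probability space that carries a standard multidimensional Brownian motion $B$. In an interior state, the reserves follow the increments of $B$. In a state $z\oplus0$, the bank at zero is removed, and the planner immediately replaces $z$, in an adapted way, by an element of
\[
 \cA(z):=\Big\{z':\ 0\le z'_i\le z_i\text{ for all }i,\quad\sum_iz'_i=\Big(\sum_iz_i-\alpha\Big)^+\Big\}.
\]
This step is repeated if the new state has a zero coordinate. We thus permit allocations that cause a default, which only enlarges the class of competitors. The state process is denoted by $X$, and the payoff is $\EE[F(X_T)]$.

Define $V$ by induction on $n$. Put $V=0$ for $n=0$ and $V(T,x)=F(x)$ for interior $x$. For $t<T$, put
\begin{equation}\label{eq:bellman}
 V(t,z\oplus0)=\max_{z'\in\cA(z)}V(t,z'),\qquad
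 V(t,x)=\EE\big[V(\tau\wedge T,x+B_{\tau\wedge T}-B_t)\big],
\end{equation}
where $x$ is interior and $\tau$ is the first time that a coordinate of $x+B_\cdot-B_t$ vanishes. The correspondence $\cA$ is continuous with compact values, and all boundary points of an orthant are regular. Hence, inductively, $V$ is symmetric, lies in $[0,n\|f\|_\infty]$, and is continuous for $t<T$ and at $(T,x)$ for interior $x$. On interior states it is \emph{caloric}, by which we mean $(\partial_t+\frac12\Delta)V=0$.

Under any control, $V(u,X_u)$ is a bounded martingale between allocations, and an allocation changes it by $V(u,z')-\max_{\cA(z)}V(u,\cdot)\le0$. Therefore $V$ is the value function, and a control is optimal if and only if it almost surely selects a maximizer in \eqref{eq:bellman} at every allocation. Optimal controls exist by measurable selection.

\begin{lemma}[Persistence of the capital margin]\label{lem:surplus}
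Start any admissible system from $(t,x)$ with $x\in\fD_N(\delta)$, and let $\beta$ be the first time that $\cR(X)\le\delta N/2$. Then
\[
 \PP[\beta\le T]\le\exp\Big(-\frac{\delta^2N}{8(T-t)}\Big).
\]
\end{lemma}

\begin{proof}
If $\cR(z\oplus0)>0$, then $\cR(z')=\cR(z\oplus0)$ for all $z'\in\cA(z)$. So $\cR(X)$, stopped at $\beta$, is a continuous martingale with quadratic variation at most $N(T-t)$. Apply the exponential martingale inequality.
\end{proof}

\subsection{The cutoff operator and the main results}
For $c\ge0$, define
\[
 \kappa_c(z):=\inf\Big\{a\ge0:\sum_i(z_i-a)^+\le c\Big\},\qquad
 \sT_cz:=\big(z_i\wedge\kappa_c(z)\big)_i .
\]
The \emph{cutoff control} always selects $\sT_\alpha z\in\cA(z)$. We denote its expected payoff by $V^{\rm cut}(t,x)$. Since $\cR(\sT_\alpha z)=\cR(z\oplus0)$ whenever the latter is positive,
\begin{equation}\label{eq:highcut}
 \cR(z\oplus0)>0\quad\Longrightarrow\quad\kappa_\alpha(z)>\alpha .
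\end{equation}
The following functional measures the presence of extreme reserves in an interior state:
\begin{equation}\label{eq:I}
 \cI(z):=\min_{0<\eta\le1}\Big\{\frac{\max_iz_i^2}{\eta^2}+\sum_i\log\Big(1+\frac\eta{z_i}\Big)\Big\}.
\end{equation}
If $z$ has at most $N$ coordinates, all in $[N^{-1/5},N^{1/5}]$, then $\eta=N^{-1/4}$ gives $\cI(z)\le2N^{19/20}$.

\begin{theorem}[Exact optimality of the cutoff allocation]\label{thm:exact}
Let Assumption~\ref{ass} hold and let $\delta>0$. There are $c_0>0$ and $N_0$, depending only on $\alpha,T,f,\delta$, with the following property. If $N\ge N_0$, $0\le t<T$, and $z\in\fD_N(\delta)$ is interior with $\cI(z)\le c_0N$, then
\[
 V(t,z')<V(t,\sT_\alpha z)\qquad\text{for every }z'\in\cA(z)\setminus\{\sT_\alpha z\}.
\]
\end{theorem}

\begin{theorem}[Identification of the optimal control]\label{thm:path}
Let Assumption~\ref{ass} hold and let $\delta,K>0$. There are $c>0$ and $N_0$, depending only on $\alpha,T,f,\delta,K$, with the following property. Suppose that $N\ge N_0$ and
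\begin{equation}\label{eq:initial}
 x\in(0,K]^N,\qquad\frac1N\sum_ix_i\ge\alpha+\delta,\qquad\frac1N\sum_ix_i^{-1/2}\le K .
\end{equation}
Let $X^*$ be any optimally controlled system started from $(0,x)$, and let $X^{\rm cut}$ be the cutoff system driven by the same Brownian motions. Then
\[
 \PP\big[X^*_t=X^{\rm cut}_t\text{ for all }t\in[0,T]\big]\ge1-e^{-cN}.
\]
\end{theorem}

\begin{theorem}[Exponentially small loss of value]\label{thm:regret}
Let Assumption~\ref{ass} hold and let $\delta>0$. There are $c>0$ and $N_0$, depending only on $\alpha,T,f,\delta$, such that
\[
 0\le V(t,x)-V^{\rm cut}(t,x)\le\exp\Big(-\frac{cN}{T-t}\Big)
\]
for all $N\ge N_0$, $0\le t<T$ and $x\in\fD_N(\delta)$.
\end{theorem}

From now on, $c$ and $C$ denote positive constants that depend only on $\alpha,T,f,\delta$. We write $\eps_N(t)$ for a quantity of the form $\exp(-cN/(T-t))$, where $c$ may decrease from line to line. Statements that involve $\fD_N(\delta)$ are asserted for all $N\ge N_0(\alpha,T,f,\delta)$. Powers of $N$ can then be absorbed into $\eps_N(t)$.

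\subsection{Failure of the stochastic-order comparison}
The next result is not used later. It shows why the backward induction of \cite[Theorem~2.7]{GY} does not carry over: equalizing two reserves can strictly lower the value.

\begin{proposition}\label{prop:schur}
Suppose that $g$ is strictly decreasing, and let $z$ be any interior state with $\sum_iz_i>2\alpha$. There is $y>0$ such that, for all small $s>0$,
\[
 V(T-s,z\oplus y\sqrt s\oplus y\sqrt s)<V(T-s,z\oplus2y\sqrt s\oplus0).
\]
\end{proposition}

\begin{proof}
Start from $z\oplus y_1\sqrt s\oplus y_2\sqrt s$ and let $s\downarrow0$. The free paths of the two small banks survive independently, with probabilities $p_l=\PP[|B^1_1|<y_l]$, $l=1,2$. Suppose that $k$ of these paths hit zero. Under any control, the other banks then bear a loss of at least $k\alpha-o(1)$. By concavity of $f$, the payoff is at most $v_k+o(1)$, where $v_k:=(2-k)J+F(\sT_{k\alpha}z)$. The cutoff control attains this bound. Thus the value tends to
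\[
 v_2+(v_1-v_2)(p_1+p_2)+(v_0-2v_1+v_2)p_1p_2 .
\]
The derivative of $c\mapsto F(\sT_cz)$ is $-g(\kappa_c(z))$, which is strictly decreasing. Hence $v_0-2v_1+v_2<0$. On passing from $(y_1,y_2)=(2y,0)$ to $(y,y)$, the sum $p_1+p_2$ changes by $O(y^3)$, while $p_1p_2$ increases by a quantity of order $y^2$. So any small $y$ works.
\end{proof}

\section{Marginal Values of Capital}\label{sec:marginal}

\subsection{The truncated cutoff dynamics}
It is convenient to use an auxiliary system in which no bank is ever cut below $\alpha$. Set
\[
 \hT_cz:=\big(z_i\wedge(\kappa_c(z)\vee\alpha)\big)_i,\qquad r:=\alpha/3 .
\]
The \emph{truncated system} jumps from $z\oplus0$ to $\hT_\alpha z$, and any part of the loss that is left unpaid is forgiven. By \eqref{eq:highcut}, it agrees with the cutoff system as long as $\cR>0$, so Lemma~\ref{lem:surplus} applies to it. In Sections~\ref{sec:marginal}--\ref{sec:compare}, $X$ and $Z$ always denote truncated systems. Let $U(t,x)$ be the expected payoff of the truncated system. It has the symmetry, continuity and boundedness properties of $V$, is caloric on interior states, and satisfies $U(t,z\oplus0)=U(t,\hT_\alpha z)$.

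The point of the truncation is the identity
\begin{equation}\label{eq:autonomy}
 \hT_c(z\oplus y)=\hT_cz\oplus y,\qquad0\le y\le\alpha .
\end{equation}
While a bank stays in $(0,\alpha)$, it is a free Brownian motion, and the others evolve as if it were absent. Let $Z$ start from $(t,z)$ with $z$ interior. It follows that
\[
 \Psi(u,y):=\EE[U(u,Z_u\oplus y)]-U(t,z)
\]
has the mean value property for Brownian motion, and so is caloric, on $[t,T)\times(0,\alpha)$. Its boundary values are $\Psi(T,y)=f(y)$ and $\Psi(u,0)=-\ell(u)$, where
\begin{equation}\label{eq:ell}
 \ell(u):=\EE\big[U(u,Z_u)-U(u,\hT_\alpha Z_u)\big]=\EE\int_0^\alpha\lambda(u,\hT_cZ_u)\,dc .
\end{equation}
Here $\lambda(u,x):=\partial_iU(u,x)\bone_{\{x_i>\alpha\}}$ for any richest bank $i$. Thus $\ell(u)$ is the expected cost of one additional loss at time $u$. It is continuous on $[t,T]$, and $\ell(T)\ge0$.

Let $\sigma_i$ be the first time that $X^i\le r$. Let $\chi^i_u$ be the indicator that, up to time $u$, bank $i$ has not been charged in an allocation with $\kappa_\alpha<\alpha$. Note that $\partial_iU(T,x)=g(x_i)$.

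\begin{lemma}[Martingale property]\label{lem:mart}
For each $n$, the derivative $\partial_iU$ is bounded on $[0,T]\times\{x\in(0,\infty)^n:x_i\ge r\}$. On this set,
\begin{equation}\label{eq:mart}
 \partial_iU(t,x)=\EE\big[\chi^i_\theta\,\partial_iU(\theta,X_\theta)\big]\qquad\text{for every stopping time }\theta\in[t,\sigma_i\wedge T].
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. The function $\Psi$ is bounded by $n\|f\|_\infty$, and its terminal value is Lipschitz on $(0,\alpha)$. Interior estimates therefore bound $\partial_iU$ for $r\le x_i\le2r$, uniformly in $t$ and in the other coordinates.

Let $\theta'$ be the minimum of $\theta$ and the first default time, and let $0<h<r$. By optional stopping,
\begin{equation}\label{eq:quotient}
 U(t,x+he_i)-U(t,x)=\EE\big[U(\theta',X_{\theta'-}+he_i)-U(\theta',X_{\theta'-})\big].
\end{equation}
At a default, where $X_{\theta'-}=z\oplus0$, the integrand equals $U(\theta',\hT_\alpha(z+he_i))-U(\theta',\hT_\alpha z)$. These two vectors differ only in coordinates that are at least $r$, and their $\ell^1$ distance is at most $h$. So the integrand is $O(h)$ by the induction hypothesis. Taking $\theta=\sigma_i\wedge T$ proves the boundedness.

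At a default, $z$ has a density. Almost surely, therefore, $\kappa_\alpha(z)\ne\alpha$ and $\hT_\alpha$ is affine near $z$. If bank $i$ is not charged, the increment $he_i$ passes through $\hT_\alpha$ unchanged. If it is charged and $\kappa_\alpha(z)<\alpha$, the increment disappears. If it is charged and $\kappa_\alpha(z)>\alpha$, the increment is shared equally among the charged banks. These banks have equal reserves, and hence equal partial derivatives. Dividing \eqref{eq:quotient} by $h$ and using dominated convergence gives \eqref{eq:mart} with $\theta'$ in place of $\theta$. The strong Markov property and the induction hypothesis complete the proof.
\end{proof}

\subsection{A boundary representation}
Consider Brownian motion reflected at $0$ and killed at $2r$. Let $\kp(s,y,w)$ be its transition density and $\kh(s,y)$ the density of its killing time, and put
\[
 \kk(s,y):=\kp(s,y,0)=\sqrt{\frac2{\pi s}}\sum_{m\in\mathbb Z}(-1)^me^{-(y+4mr)^2/(2s)} .
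\]
We use the following consequences of the method of images. Extended by zero to $s\le0$, the kernels $\kk$ and $\partial_s\kk$ are continuous on $\RR\times(0,2r)$, and $\kh$ is continuous on $\RR\times[0,2r)$. For small $s$ we have $\partial_s\kk(s,r)\ge0$. Finally, uniformly in $0<y\le r$,
\begin{equation}\label{eq:kernel}
 \int_0^T|\partial_s\kk(s,y)|\,ds\le\frac Cy,\qquad
 \kk(s,y)=(1+o(1))\sqrt{\frac2{\pi s}}\,e^{-y^2/(2s)}\quad\text{as }s\downarrow0 .
\end{equation}
The primitive $\bar\kk(s,y):=\int_0^y\kk(s,w)\,dw$ is the survival probability of Brownian motion killed at $0$ and reflected at $2r$. In particular, $-\partial_s\bar\kk(\cdot,y)$ is a probability density.

For bounded functions $\ell,A$ and $0<y<2r$, define the caloric function
\begin{equation}\label{eq:S}
\begin{aligned}
 \cS[\ell,A](t,y):={}&J\kk(T-t,y)+\int_t^T\partial_s\kk(u-t,y)\ell(u)\,du\\
 &+\int_t^T\kh(u-t,y)A(u)\,du+\int_0^{2r}\kp(T-t,y,w)g(w)\,dw .
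\end{aligned}
\end{equation}
If $\ell$ is non-negative and non-increasing, let $M_\ell\ge J\delta_T$ be the measure with $M_\ell((u,T])=J+\ell(u+)$ for $u<T$. By Fubini's theorem, the first line of \eqref{eq:S} then equals
\begin{equation}\label{eq:measure}
 \int_{(t,T]}\kk(u-t,y)\,M_\ell(du).
\end{equation}
For such $\ell$ we have $\cS[\ell,A]\ge\cS[0,A]$, and we use \eqref{eq:measure} to define $\cS[\ell,A]$ at $y=0$ as well.

\begin{lemma}[Representation and uniform bound]\label{lem:strip}
Let $Z$ start from $(t,z)$ with $z$ interior. Define $\ell$ by \eqref{eq:ell}, and put $A(u):=\EE[\partial_yU(u,Z_u\oplus y)]|_{y=2r}$. Then
\begin{equation}\label{eq:strip}
 \partial_yU(t,z\oplus y)=\cS[\ell,A](t,y),\qquad0<y<2r .
\end{equation}
Moreover, with a constant that does not depend on the number of banks,
\begin{equation}\label{eq:lip}
 |\partial_iU(t,x)|\le C\qquad\text{for all interior }x\text{ with }x_i\ge r .
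\end{equation}
\end{lemma}

\begin{proof}
The function
\[
 \Psi^0(u,y):=J\bar\kk(T-u,y)+\int_u^T\partial_s\bar\kk(w-u,y)\ell(w)\,dw
\]
is bounded and caloric. It equals $-\ell$ at $y=0$ and $J$ at $u=T$, and its $y$-derivative vanishes at $y=2r$. Hence the odd extension of $\Psi-\Psi^0$ is bounded and caloric on $(-2r,2r)$, with a $C^1$ terminal value. Its $y$-derivative is bounded, even and caloric, with terminal value $g(|y|)$ and lateral value $A$. It is therefore given by the second line of \eqref{eq:S}. This proves \eqref{eq:strip}.

Let $b_n(t)$ be the supremum of $|\partial_iU(u,x)|$ over $u\ge t$ and interior states with at most $n$ banks and $x_i\ge r$. It is finite by Lemma~\ref{lem:mart}. By \eqref{eq:mart} with $\theta=\sigma_i\wedge T$, followed by \eqref{eq:strip} at $y=r$ and \eqref{eq:ell},
\[
 b_n(t)\le C+C\int_t^Tb_n(u)\,du .
\]
Gronwall's lemma gives \eqref{eq:lip}.
\end{proof}

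\subsection{The terminal layer}
Near the horizon, the relevant differences of marginal values can be as small as
\[
 \omega(s):=s^{-1/2}e^{-r^2/(2s)},\qquad s=T-t,
\]
and we estimate them directly. With the convention that $X^i_T=0$ after default, write
\[
 \partial_iU=G_i+P_i,\qquad G_i(t,x):=\EE[\chi^i_T\,g(X^i_T)].
\]

\begin{lemma}\label{lem:terminal}
If $x$ is interior and $x_j\le x_i$, then $G_j\ge G_i$. Moreover, there is a constant $C_0$ with the following property. For every $\eta\in(0,r]$ there is $s_0>0$ such that, for $s=T-t\le s_0$ and interior states of any size:
\begin{enumerate}
\item $|P_i|\le C_0\omega(s)$ if $x_i\ge r$, and $|P_i|\le\frac J4\omega(s)$ if $x_i\ge r+\eta$;
\item $\cS[0,A](t,y)-G_j(t,z\oplus y)\ge\frac{2J}3\omega(s)$ for $0<y\le r$, where $j$ is the added bank;
\item $P_j\ge\frac J2\omega(s)$ if $x_j=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cutoffs preserve the weak order of reserves. Up to and including the first time that $X^i=X^j$, we thus have $X^j\le X^i$ and $\chi^i\le\chi^j$. At that time $G_i=G_j\ge0$ by symmetry. If the two banks never meet, then $g(X^j_T)\ge g(X^i_T)$. This proves the first claim.

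Let $b(s)$ be the supremum of $|P_i(u,x)|$ over $u\ge T-s$ and all interior states with $x_i=r$. It is finite by \eqref{eq:lip}. The function $G_i$ also satisfies \eqref{eq:mart}, and $P_i$ vanishes at time $T$. Therefore
\begin{equation}\label{eq:Pi}
 |P_i(t,x)|\le b(s)\,\PP[\sigma_i<T],\qquad x_i\ge r .
\end{equation}
If $x_i\ge r+\eta$, the event $\{\sigma_i<T\}$ forces $B^i$ to oscillate by at least $\eta$ on $[t,T]$. Its probability is then $o(1)$ as $s\downarrow0$, uniformly in the state.

Now compute $G_j(t,z\oplus y)$ by running bank $j$ until it leaves $(0,2r)$. Reflecting the bank at zero instead of absorbing it changes the result by at most $g(0)$ times the probability of reaching zero, and that probability is at most $e^{-y^2/(2s)}$. Subtracting from \eqref{eq:S} gives
\[
 \cS[0,A](t,y)-G_j=J\kk(s,y)+\int_t^T\kh(u-t,y)\,\EE[P_j(u,Z_u\oplus2r)]\,du+O\big(e^{-y^2/(2s)}\big).
\]
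By \eqref{eq:Pi}, the integral is $o(1)b(s)$. At $y=r$, we obtain $P_j$ by adding $\int_t^T\partial_s\kk(u-t,r)\ell(u)\,du$. Since $G_i\ge0$, formula \eqref{eq:ell} gives $-\alpha b(s)\le\ell\le C$. For small $s$, the added term thus lies between $-\alpha b(s)\kk(s,r)$ and $C\kk(s,r)$.

As $\omega$ is increasing near zero, we conclude that $b(s)\le C\omega(s)+o(1)b(s)$. Hence $b(s)\le C_0\omega(s)$ for small $s$. Item~1 now follows from \eqref{eq:Pi}. Items~2 and~3 follow from the last display, \eqref{eq:kernel}, and $\sqrt{2/\pi}>2/3$.
\end{proof}

\section{The Limiting Free Boundary and Marginal Value}\label{sec:limit}
A competing control can steer the system to any well-capitalized state. We therefore need limits along arbitrary sequences in $\fD_N(\delta)$. Along such a sequence, banks may accumulate at zero and capital may escape to infinity. The limits need not satisfy the assumptions of \cite{GY}, and we use no regularity of their free boundaries.

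\subsection{Convergence of the cutoff flow}\label{sec:flow}

\begin{definition}\label{def:conv}
Let $N$ run through an infinite set of integers, and let $x^N$ be interior states with at most $N$ banks. We write $(t_N,x^N)\to(t_0,\varrho,D^0)$ if $t_N\to t_0<T$, $\cR(x^N)/N\to\varrho\in(0,\infty]$, and
\[
 \frac1N\sum_i(x^N_i\wedge a)\longrightarrow D^0(a)\qquad\text{locally uniformly in }a\ge0 .
\]
\end{definition}

The functions on the left are concave, non-decreasing and $1$-Lipschitz. So every sequence of interior states in $\fD_N(\delta)$, with times bounded away from $T$, has a convergent subsequence. The limit is unchanged if we apply $\hT_c$ with $c\le\alpha$, or add or remove one bank with a bounded reserve.

Let $X^N$ start from $(t_N,x^N)$ and run for all later times, with the same Brownian motions for all $N$. Let $\tau_k$ be its default times and $\kappa_k$ the corresponding cutoff levels. Let $\mu^N_t$ give mass $1/N$ to each surviving bank, let $p^N_t$ be its total mass and $m^N_t$ its first moment, and put $D^N(t,a):=\int(y\wedge a)\,\mu^N_t(dy)$.

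\begin{proposition}\label{prop:flow}
Suppose that $(t_N,x^N)\to(t_0,\varrho,D^0)$. There is a continuous function $D$ on $[t_0,\infty)\times\RR_+$, determined by $(t_0,\varrho,D^0)$, such that, with
\[
 p_t:=\partial_a^+D(t,0),\qquad m_t:=\varrho+\alpha p_t,\qquad\Lambda_t:=\inf\{a:D(t,a)=m_t\}\in[\alpha,\infty],
\]
the following assertions hold almost surely along a subsequence.
\begin{enumerate}
\item $(D^N,p^N,\cR(X^N)/N)\to(D,p,\varrho)$ locally uniformly for $t>t_0$, and the truncation is eventually inactive on bounded time intervals.
\item If $\tau_{k_N}\to u\ge t_0$, then $\liminf\kappa_{k_N}\ge\Lambda_u$.
\item If $u>t_0$ and $\Lambda_u<\infty$, there are $k_N$ with $\tau_{k_N}\le u$ and $(\tau_{k_N},\kappa_{k_N})\to(u,\Lambda_u)$.
\end{enumerate}
For $t_0<u<T$, the function determined by $(u,\varrho,D(u,\cdot))$ is the restriction of $D$ to times in $[u,\infty)$.
\end{proposition}

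\begin{proof}
\emph{Step 1: Compactness.}
By Doob's inequality, along a subsequence and almost surely, $m^N-\alpha p^N=\cR(X^N)/N\to\varrho$ uniformly on bounded time intervals. On such intervals the truncation is eventually inactive, by \eqref{eq:highcut}. At time $\tau_k$, the function $D^N$ decreases by at most $\alpha/N$, does not change on $[0,\kappa_k]$, and satisfies
\begin{equation}\label{eq:contact}
 D^N(\tau_k,\kappa_k)=m^N_{\tau_k}.
\end{equation}
For bounded, compactly supported $\phi$, It\^o's formula for $y\mapsto\int(y\wedge a)\phi(a)\,da$ gives
\begin{equation}\label{eq:ito}
 \langle D^N(u,\cdot)-D^N(t,\cdot),\phi\rangle=-\frac12\int_t^u\langle\mu^N_w,\phi\rangle\,dw+\sum_{t<\tau_k\le u}\langle D^N(\tau_k,\cdot)-D^N(\tau_k-,\cdot),\phi\rangle+o(1).
\end{equation}
The error is the increment of a martingale with quadratic variation $O(1/N)$. Along a further subsequence, it almost surely tends to zero, locally uniformly in time, for all $\phi$ in a countable dense family of test functions on $(0,\infty)$ and for $\phi=\bone_{[0,h]}$ with $h$ rational. Fix such an outcome. We show that every subsequence has a further one along which item~1 holds, and that the limit is always the same.

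Taking $\phi\ge0$ in \eqref{eq:ito} and using the Lipschitz bound in $a$, we get
\begin{equation}\label{eq:mono}
 D^N(u,a)\le D^N(t,a)+o(1),\qquad t_N\le t\le u,
\end{equation}
locally uniformly. By Helly's theorem, we may assume that $p^N_t\to p_t$ and $D^N(t,\cdot)\to D(t,\cdot)$ for each $t>t_0$, where $p$ and $D$ are non-increasing in $t$. Since $\partial_{aa}D^N=-\mu^N$, the limit satisfies $(\partial_t-\frac12\partial_{aa})D\le0$, with equality for $0<a<\alpha$. As $0\le D\le a$, odd reflection shows that $D$ is smooth up to $a=0$ for $t>t_0$.

\emph{Step 2: Identification of the limit.}
We have $0\le p^N_w-D^N(w,h)/h\le\mu^N_w([0,h])$. By \eqref{eq:ito} with $\phi=\bone_{[0,h]}$, the time integral of the right-hand side is at most $h^2+o(1)$. Hence $p_t=\partial_aD(t,0)$ for almost every $t$. The left side is monotone and the right side is continuous, so this holds for all $t>t_0$. In particular, $p^N\to p$ locally uniformly. For a test function $\phi$, the right side of \eqref{eq:ito} is at most $C_\phi(u-t+p^N_t-p^N_u)+o(1)$ in absolute value. So $D$ is continuous and $D^N\to D$ locally uniformly for $t>t_0$. Clearly $D\le m$.

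If $D(u,a)<m_u$, then \eqref{eq:contact} shows that, for large $N$, all cutoffs at times near $u$ exceed $a$. This proves item~2 for $u>t_0$, and it shows that $D$ solves the heat equation on $\{D<m\}$. Also, $D(t,\alpha)\le\alpha p_t<m_t$, so $\Lambda\ge\alpha$.

We turn to the initial time. By \eqref{eq:mono} we have $D(t,\cdot)\le D^0$, and by \eqref{eq:ito} we have $D(t_0+,\cdot)=D^0$ on $[0,\alpha]$. Concavity gives $D(t,h)/h\le p_t\le\partial_a^+D^0(0)$. Hence $p_{t_0+}=\partial_a^+D^0(0)$. If $D^0(a)<m_{t_0+}$, then \eqref{eq:contact}, \eqref{eq:mono} and the monotonicity of $p^N$ show that all cutoffs at times near $t_0$ eventually exceed $a$. In that case $D(t_0+,\cdot)=D^0$ on $[0,a]$. Since $D$ is non-decreasing in $a$ and $D\le m$, it follows that $D(t_0+,\cdot)=D^0\wedge m_{t_0+}$. We take this as the value of $D$ at $t_0$, and item~2 follows for $u=t_0$. Altogether, $D$ and $p$ are continuous up to $t_0$, and
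\begin{equation}\label{eq:obstacle}
\begin{gathered}
 0\le D\le a\wedge m,\qquad(\partial_t-\tfrac12\partial_{aa})D\le0\ \text{ with equality on }\{D<m\}\supset\{a\le\alpha\},\\
 m_t=\varrho+\alpha\partial_a^+D(t,0),\qquad D(t_0,\cdot)=D^0\wedge\big(\varrho+\alpha\partial_a^+D^0(0)\big).
\end{gathered}
\end{equation}

\emph{Step 3: Uniqueness.}
If $\varrho=\infty$, then \eqref{eq:obstacle} is the heat equation with linear growth, and uniqueness is classical. For $\varrho<\infty$ we follow the proof of \cite[Theorem~4.20]{GY}. Let $D$ and $\widetilde D$ be two solutions, and put $d(t):=\sup_{[t_0,t]}|m-\widetilde m|$. For $h>0$, consider $D-\widetilde D-d(t)-h(1+a)$ up to time $t$. Where this function is positive, we have $\widetilde D<\widetilde m$, so it is a subsolution there. It is negative at time $t_0$, at $a=0$, and for large $a$. A continuous function that is a distributional subsolution where it is positive, and is non-positive on the parabolic boundary, is non-positive; see \cite[Lemma~4.13]{GY}. Letting $h\downarrow0$ and exchanging the solutions, we obtain $|D-\widetilde D|\le d(t)$ up to time $t$.

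On $0<a<r$, the difference $D-\widetilde D$ solves the heat equation and vanishes at $t_0$ and at $a=0$. Its derivative at $a=0$ is therefore the time convolution of its values at $a=r$ with a bounded kernel. Hence $d(t)\le C\int_{t_0}^td(u)\,du$, so $d=0$ and $D=\widetilde D$. This proves item~1 and the last assertion of the proposition.

\emph{Step 4: Attainment of the boundary.}
Suppose that item~3 fails. Then, for some $h>0$ and infinitely many $N$, no cutoff at a time in $(u-h,u]$ lies below $\Lambda_u+h$. So $D$ solves the heat equation on $(u-h,u]\times(0,\Lambda_u+h)$, and $D(u,\cdot)$ is real analytic on $(0,\Lambda_u+h)$. But it equals $m_u>0$ on $[\Lambda_u,\Lambda_u+h)$ and tends to zero at the origin, which is impossible.
\end{proof}

\subsection{The limiting marginal value}
Fix a limit $(t_0,\varrho,D^0)$ and its boundary $\Lambda$. For $t\ge t_0$ and $y\in[0,\infty]$, let $Y^{t,y}$ be a Brownian motion started from $y$ at time $t$, reflected downward at $\Lambda$ and upward at zero. Until it reaches zero, it is given by
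\begin{equation}\label{eq:Y}
 Y^{t,y}_u=B_u+\min\Big\{y-B_t,\ \inf_{t<w\le u}(\Lambda_w-B_w)\Big\},
\end{equation}
where $B$ is now one-dimensional and the value $\infty$ is allowed. Since $\Lambda\ge\alpha$, the whole path is obtained by alternating \eqref{eq:Y} with the usual reflection at zero. The resulting process is strong Markov, and paths driven by the same $B$ keep their order. Let $\sigma$ be the first time that $Y^{t,y}\le r$.

\begin{lemma}\label{lem:v}
There is a function $v\ge0$ on $[t_0,T)\times[0,\infty]$, bounded for $y\ge r$, with the following properties.
\begin{enumerate}
\item $v(t,y)=\EE[v(\sigma,r)\bone_{\{\sigma<T\}}+g(Y^{t,y}_T)\bone_{\{\sigma\ge T\}}]$ for $y\ge r$.
\item The function $\ell^\infty:=\alpha v(\cdot,\infty)$ is non-increasing. With $A^\infty:=v(\cdot,2r)$, we have $v=\cS[\ell^\infty,A^\infty]$ for $0\le y<2r$.
\item For each $t$, the function $v(t,\cdot)$ is non-increasing, and $v(t,r)>v(t,3r/2)$.
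\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kK(t,y;u):=\lim_{h\downarrow0}h^{-1}\PP[Y^{t,y}_u\le h]$ for $u>t$, and $\kK:=0$ for $u\le t$. To see that the limit exists for $y\ge r$, let $\rho_1<\rho_2<\cdots$ be the successive visits to $r$ that are separated by visits to $2r$. Their expected number before $T$ is bounded, and $\kp(s,r,w)$ is bounded for $w\le r/2$. So the difference quotients are bounded and converge to $\sum_k\EE[\kk(u-\rho_k,r)]$. For $y<2r$, the strong Markov property then gives
\begin{equation}\label{eq:K}
 \kK(t,y;u)=\kk(u-t,y)+\int_t^T\kh(w-t,y)\kK(w,2r;u)\,dw .
\end{equation}

Let $\mathcal C$ be the set of bounded, non-negative, non-increasing functions on $[t_0,T)$. For $\ell\in\mathcal C$, set
\[
 v_\ell(t,y):=\EE[g(Y^{t,y}_T)]+\int\kK(t,y;u)\,M_\ell(du).
\]
This function satisfies item~1. By \eqref{eq:K} and \eqref{eq:measure}, it equals $\cS[\ell,v_\ell(\cdot,2r)]$ for $y<2r$. By order preservation, $Y^{t,y}_u$ is non-decreasing in $y$, and $Y^{t,\infty}_u$ is non-decreasing in $t<u$. Hence $v_\ell$ is non-increasing in $y$, and $\Gamma\ell:=\alpha v_\ell(\cdot,\infty)$ belongs to $\mathcal C$. Item~1, formula \eqref{eq:S} at $y=r$ and Gronwall's lemma give
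\[
 \sup_{[t,T)}|\Gamma\ell-\Gamma\ell'|\le C\int_t^T|\ell-\ell'|(u)\,du .
\]
So an iterate of $\Gamma$ is a contraction of $\mathcal C$ in the supremum norm, and $\Gamma$ has a fixed point $\ell^\infty$. Put $v:=v_{\ell^\infty}$.

Only the strict inequality remains. If it failed at time $t$, the non-negative caloric function $-\partial_yv$ would vanish at $(t,5r/4)$. By the strong maximum principle, it would vanish on $(t,T)\times(0,2r)$. Then $v(u,r)=v(u,0+)\ge J\kk(T-u,0)\to\infty$ as $u\uparrow T$, contrary to the boundedness of $v(\cdot,r)$.
\end{proof}

\subsection{Convergence of marginal values}

\begin{proposition}\label{prop:conv}
Suppose that $(t_N,x^N)\to(t_0,\varrho,D^0)$, where $x^N=z^N\oplus y_N$ and $y_N\to y\in[0,\infty]$. Let $i$ be the bank with reserve $y_N$.
\begin{enumerate}
\item Let $y<2r$, and let $\ell^N,A^N$ be the functions of Lemma~\ref{lem:strip} for $(t_N,z^N)$. Then $\ell^N(u)\to\ell^\infty(u)$ and $A^N(u)\to A^\infty(u)$ for all but countably many $u\in(t_0,T)$. If also $y>0$, then $\partial_iU(t_N,x^N)\to v(t_0,y)$.
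\item If $y\ge r$, then $\limsup\partial_iU(t_N,x^N)\le v(t_0,y\wedge\frac32r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $u\in(t_0,T)$ \emph{regular} if $\liminf_{w\downarrow u}\Lambda_w\le\Lambda_u$. For any other $u$, there are rationals $q>\Lambda_u$ and $q'>u$ with $\Lambda>q$ on $(u,q')$, and this pair determines $u$. So all but countably many times are regular.

We say that a sequence of times and states is \emph{issued at} $u>t_0$ if it converges to $(u,\varrho,D(u,\cdot))$, and issued at $t_0$ if it converges to $(t_0,\varrho,D^0)$. Define
\[
 d(t):=\sup\ \limsup_N|\partial_iU(u_N,\bar x^N)-v(u,r)|,
\]
where the supremum runs over $u\in[t,T)$ and all sequences $(u_N,\bar x^N)$ issued at $u$ with $\bar x^N_i=r$. The function $d$ is bounded and non-increasing. In bounding upper limits, we may always pass to the subsequences given by Proposition~\ref{prop:flow}.

\emph{Step 1: A tagged bank.}
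Let $u$ be regular, and let $(u_N,\bar x^N)$ be issued at $u$ with $\bar x^N_i\to\bar y\in(r,\infty]$. We claim that
\begin{equation}\label{eq:tagged}
 \limsup_N|\partial_iU(u_N,\bar x^N)-v(u,\bar y)|\le d(u).
\end{equation}
After relabeling, bank $i$ is driven by the same Brownian motion $B$ for all $N$. Until it defaults, its reserve is
\[
 Y^N_w=B_w+\min\Big\{\bar x^N_i-B_{u_N},\ \min_{\tau_k\le w}(\kappa_k-B_{\tau_k})\Big\}.
\]
In this step we use this formula and \eqref{eq:Y} at all times. Items~2 and~3 of Proposition~\ref{prop:flow} give, respectively,
\[
 \liminf_NY^N_{w_N}\ge Y_w^{u,\bar y\wedge\Lambda_u}\quad\text{if }w_N\to w\ge u,\qquad
 \limsup_NY^N_w\le Y^{u,\bar y}_w\quad\text{if }w>u .
\]
Since $u$ is regular, the two right-hand sides agree for $w>u$. Near the level $r$, the limit path moves like $B$. Almost surely, therefore, $\sigma>u$, $\sigma\ne T$, and the path goes below $r$ immediately after $\sigma$. It follows that $Y^N_T\to Y^{u,\bar y}_T$ and that the hitting times $\sigma^N$ of $r$ converge to $\sigma$. On $\{\sigma<T\}$, the sequence $(\sigma^N,X^N_{\sigma^N})$ is issued at $\sigma$, by item~1 of Proposition~\ref{prop:flow}. Also, $\chi^i=1$ eventually. Now compare \eqref{eq:mart} with item~1 of Lemma~\ref{lem:v}. Fatou's lemma, which applies by \eqref{eq:lip}, gives \eqref{eq:tagged}.

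If $i$ is a richest bank, then $\frac1N\sum_k(\bar x^N_k\wedge\bar x^N_i)\to m_u$. So every limit point $\bar y$ of its reserve is at least $\Lambda_u$, and $v(u,\bar y)=v(u,\infty)$ by regularity. Its reserve also exceeds $\alpha$, because $\cR(\bar x^N)>0$. Consequently,
\begin{equation}\label{eq:top}
 \limsup_N|\lambda(u_N,\bar x^N)-v(u,\infty)|\le d(u).
\end{equation}

\emph{Step 2: Closing the estimate.}
Take a sequence issued at $t$ in which one bank has a bounded reserve. Remove this bank, and let $Z^N$ be the system started from the rest. For $u>t$, both $(u,\hT_cZ^N_u)$ and $(u,Z^N_u\oplus2r)$ are almost surely issued at $u$. By \eqref{eq:ell}, \eqref{eq:tagged}, \eqref{eq:top} and Fatou's lemma,
\[
 \limsup_N\big(|\ell^N(u)-\ell^\infty(u)|+|A^N(u)-A^\infty(u)|\big)\le(\alpha+1)d(u)
\]
for every regular $u>t$. Comparing \eqref{eq:strip} with item~2 of Lemma~\ref{lem:v} at the level $r$ gives $d(t)\le C\int_t^Td(u)\,du$. Hence $d=0$. The last display and \eqref{eq:strip} now prove item~1.

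\emph{Step 3: The upper bound.}
For $y<2r$, item~2 follows from item~1 and the monotonicity of $v$. Let $y\ge2r$, and let $u$ be regular. With probability tending to one as $N\to\infty$ and then $u\downarrow t_0$, bank $i$ stays above $3r/2$ until time $u$. On that event, \eqref{eq:tagged} gives $\limsup\partial_iU(u,X^N_u)\le v(u,3r/2)$. Apply \eqref{eq:mart} with $\theta=u\wedge\sigma_i$ and let $u\downarrow t_0$. Since $v(\cdot,3r/2)$ is continuous by item~2 of Lemma~\ref{lem:v}, the claim follows.
\end{proof}

\section{Comparison of Marginal Values}\label{sec:compare}
We now estimate the gain from moving capital from bank $i$ to a poorer bank $j$,
\[
 W_{ij}:=\partial_jU-\partial_iU .
\]

\subsection{Two banks away from default}

\begin{lemma}\label{lem:level}
There are an integer $L\ge1$ and a bounded function $\varpi\ge c\,\omega$ on $(0,T]$, independent of $N$, such that
\[
 W_{ij}(t,x)\ge\varpi(T-t)\,\varphi(x_i),\qquad
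 \varphi:=\bone_{[2r,\infty)}-\tfrac14\bone_{[r,2r)}-\tfrac L4\bone_{[r,r+r/L)},
\]
for all $t<T$ and all interior $x\in\fD_N(\delta)$ with $x_j=r\le x_i$.
\end{lemma}

\begin{proof}
Choose $L\ge16C_0/J$, and let $s_0$ be given by Lemma~\ref{lem:terminal} for $\eta=r/L$. For $s=T-t\le s_0$, that lemma gives $W_{ij}\ge P_j-P_i\ge\frac J4\omega(s)$ if $x_i\ge r+\eta$, and $W_{ij}\ge-C_0\omega(s)$ otherwise. So we may take $\varpi=\frac J4\omega$ on $(0,s_0]$.

Consider next any convergent sequence with $T-t_N\ge s_0$ and $x^N_j=r\le x^N_i$. By Proposition~\ref{prop:conv} and item~3 of Lemma~\ref{lem:v}, we have $\liminf W_{ij}\ge0$. The inequality is strict if $x^N_i\ge2r$ for all $N$. Every sequence has a convergent subsequence, so these bounds are uniform. That is, there is $c>0$ such that, for large $N$, we have $W_{ij}\ge c$ when $x_i\ge2r$, and $W_{ij}\ge-c/4$ when $x_i\ge r$. Take $\varpi=c$ on $(s_0,T]$.
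\end{proof}

The next proposition is the central step. It removes the negative part of $\varphi$, at the cost of an exponentially small error. Let $\zeta$ be the first time that $X^i=X^j$, whether through Brownian motion or through a common cutoff.

\begin{proposition}[Comparison above the level $r$]\label{prop:pair}
If $x\in\fD_N(\delta)$ is interior, $x_i\ge\alpha$ and $r\le x_j<x_i$, then
\[
 W_{ij}(t,x)\ge c\,\EE\big[\omega(T-\sigma_j)\bone_{\{\sigma_j<\zeta\wedge T\}}\big]-\eps_N(t).
\]
\end{proposition}

\begin{proof}
Put $\theta:=\sigma_j\wedge\zeta\wedge T$. Since $X^j<X^i$ before $\zeta$, we may apply \eqref{eq:mart} at $\theta$ to both banks. On $\{\beta>T\}$ we have $\chi^i=\chi^j=1$, and there are three cases. If $\theta=\zeta$, then $W_{ij}(\theta,X_\theta)=0$ by symmetry. If $\theta=T$, it equals $g(X^j_T)-g(X^i_T)\ge0$. Otherwise, Lemma~\ref{lem:level} applies with $\delta/2$ in place of $\delta$. By \eqref{eq:lip} and Lemma~\ref{lem:surplus},
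\[
 W_{ij}(t,x)\ge\int\varphi\,dq-\eps_N(t),\qquad
 q(E):=\EE\big[\varpi(T-\sigma_j)\bone_{\{\sigma_j<\zeta\wedge T,\ X^i_{\sigma_j}\in E\}}\big].
\]
We claim that
\begin{equation}\label{eq:sep}
 q([r,2r))\le q([2r,\infty)),\qquad L\,q([r,r+r/L))\le q([2r,\infty)).
\end{equation}
This gives $\int\varphi\,dq\ge\frac12q([2r,\infty))\ge\frac14q([r,\infty))$, which proves the proposition.

To prove \eqref{eq:sep}, we divide the path of $X^i$ into rounds. A round starts when $X^i$ hits $2r$ and ends when it next hits $3r=\alpha$. Outside the rounds, $X^i\ge2r$. It therefore suffices to prove \eqref{eq:sep} for the contribution of a single round.

Suppose that the round starts at $\rho<\theta$, and condition on the past at $\rho$ and on the whole path of $B^j$. This fixes $\gamma_w:=X^j_\rho+B^j_{\rho+w}-B^j_\rho$, its hitting time $h$ of $r$, and the weight $\varpi(T-\rho-h)\bone_{\{\rho+h<T\}}$. The process $Y_w:=2r+B^i_{\rho+w}-B^i_\rho$ is still a Brownian motion. Neither bank is charged while both are below $\alpha$. Hence $\sigma_j$ falls in this round and before $\zeta$ precisely when $\gamma<Y<3r$ on $[0,h]$, and then $X^i_{\sigma_j}=Y_h$. Lemma~\ref{lem:reflect} gives both inequalities.
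\end{proof}

To apply this to allocations, let $z\in\fD_N(\delta)$ be interior and put $z^*:=\sT_\alpha z$. Let $z'\in\cA(z)\setminus\{z^*\}$ be interior. Call $i$ a \emph{donor} if $z'_i>z^*_i$, and call $j$ a \emph{receiver} if $z'_j<z^*_j$. Every donor has $z^*_i=\kappa_\alpha(z)>\alpha$. Along the segment $x^\vartheta:=(1-\vartheta)z'+\vartheta z^*$, which lies in $\fD_N(\delta/2)$, donors and receivers therefore satisfy
\begin{equation}\label{eq:gap}
 x^\vartheta_i>\alpha,\qquad x^\vartheta_i-x^\vartheta_j\ge(1-\vartheta)(z^*_j-z'_j).
\end{equation}
Let $w_{ij}>0$ be proportional to $(z'_i-z^*_i)(z^*_j-z'_j)$, normalized so that $\sum_iw_{ij}=z^*_j-z'_j$. Then $\sum_{i,j}w_{ij}\le\alpha$, and
\begin{equation}\label{eq:transfer}
 U(t,z^*)-U(t,z')=\int_0^1\sum_{i,j}w_{ij}W_{ij}(t,x^\vartheta)\,d\vartheta .
\end{equation}
Every receiver has $z'_j<z_j$. Proposition~\ref{prop:pair} thus yields the following statement, which extends to non-interior $z$ by continuity.

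\begin{corollary}\label{cor:high}
Let $z\in\fD_N(\delta)$ and $z'\in\cA(z)$. If $z'_j\ge r$ whenever $z'_j<z_j$, then $U(t,z')\le U(t,\sT_\alpha z)+\eps_N(t)$.
\end{corollary}

\subsection{A bank close to default}
As $y\downarrow0$, the term in \eqref{eq:S} that contains $\ell$ behaves like a half-derivative of $\ell$. Convergence of $\ell^N$ does not control it. We use its sign instead, which reflects the fact that a later loss is cheaper.

\begin{lemma}[Postponing a loss]\label{lem:delay}
Let $z\in\fD_N(\delta)$ be interior, and let $\ell$ be defined by \eqref{eq:ell}. Then $\ell(u')\le\ell(u)+\eps_N(t)$ for $t\le u\le u'\le T$.
\end{lemma}

\begin{proof}
By continuity we may assume that $u'<T$. Put $\widehat U(w,x):=U(w,\hT_\alpha x)$. Since $\EE[U(w,Z_w)]$ is constant, we must show that
\[
 \EE[\widehat U(u,Z_u)]\le\EE[\widehat U(u',Z_{u'})]+\eps_N(t).
\]
By \eqref{eq:autonomy}, we have $\widehat U(w,x\oplus0)=U(w,\hT_\alpha\hT_\alpha x)=\widehat U(w,\hT_\alpha x)$. So $\widehat U(w,Z_w)$ does not jump at defaults.

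Put $\theta_0:=u$. Let $\theta_{k+1}$ be the first time after $\theta_k$ at which a bank defaults or some $B^i$ has moved by $r$, capped at $u'$. The number $\nu$ of steps needed to reach $u'$ satisfies $\EE[\nu^2]\le CN^2$. Indeed, there are at most $N$ defaults, and the maximal number of successive moves of size $r$ of one Brownian motion on $[0,T]$ has a finite second moment.

The path $\hT_\alpha Z_{\theta_k}+B_\cdot-B_{\theta_k}$ is interior before $\theta_{k+1}$: its lowered coordinates stay at or above $2r$, and the others agree with those of $Z$. If $\widetilde Z$ denotes its value at $\theta_{k+1}$, then
\[
 \widehat U(\theta_k,Z_{\theta_k})=\EE\big[U(\theta_{k+1},\widetilde Z)\mid\mathcal F_{\theta_k}\big].
\]
On $\{\beta>T\}$ we have $\widetilde Z\in\cA(Z_{\theta_{k+1}-})$, and Corollary~\ref{cor:high} gives
\[
 U(\theta_{k+1},\widetilde Z)\le\widehat U(\theta_{k+1},Z_{\theta_{k+1}})+\eps_N(t).
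\]
On the complement, the same inequality holds with the error $N\|f\|_\infty$. Summing over $k<\nu$, we find that the total error is at most $\EE[\nu(\eps_N(t)+N\|f\|_\infty\bone_{\{\beta\le T\}})]$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:surplus} complete the proof.
\end{proof}

\begin{proposition}[Comparison below the level $r$]\label{prop:low}
If $x\in\fD_N(\delta)$ is interior, $x_i\ge\alpha$ and $x_j\le r$, then
\begin{equation}\label{eq:low}
 W_{ij}(t,x)\ge c\,\omega(T-t)-\eps_N(t)/x_j .
\end{equation}
If $z\in\fD_N(\delta)$ and $0\le y\le y'\le r$, then
\begin{equation}\label{eq:raise}
 U(t,z\oplus y')\ge U(t,z\oplus y)-C(y'-y)-\eps_N(t).
\end{equation}
\end{proposition}

\begin{proof}
Write $x=z\oplus y$ with $y=x_j$, and put $\bar\ell(u):=\max_{[u,T]}\ell$. This function is non-negative and non-increasing, and $0\le\bar\ell-\ell\le\eps_N(t)$ by Lemma~\ref{lem:delay}. By \eqref{eq:strip},
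\[
 \partial_yU(t,z\oplus y)=\cS[\bar\ell,A](t,y)-\int_t^T\partial_s\kk(u-t,y)(\bar\ell-\ell)(u)\,du .
\]
By \eqref{eq:kernel}, the last term is at most $\eps_N(t)/y$ in absolute value. Its integral over any interval of values of $y$ is at most $2\eps_N(t)$ in absolute value, because $-\partial_s\bar\kk$ is a probability density. Since $\cS[\bar\ell,A]\ge-C$, this proves \eqref{eq:raise} for interior states. The general case follows by continuity.

For \eqref{eq:low}, it remains to show that
\begin{equation}\label{eq:lowmain}
 \cS[\bar\ell,A](t,y)-\partial_iU(t,x)\ge c\,\omega(T-t).
\end{equation}
For $T-t\le s_0$, this follows from $\cS[\bar\ell,A]\ge\cS[0,A]$, the inequality $G_j\ge G_i$, and items~1 and~2 of Lemma~\ref{lem:terminal}.

For $T-t\ge s_0$, consider a convergent sequence with $y_N\to y\in[0,r]$. By Proposition~\ref{prop:conv}, we have $A^N\to A^\infty$ and $\bar\ell^N\to\ell^\infty$ outside a countable set. Hence $M_{\bar\ell^N}\to M_{\ell^\infty}$ weakly on $[u,T]$ for almost every $u>t_0$. Since $\kk\ge0$, formula \eqref{eq:measure}, Lemma~\ref{lem:v} and item~2 of Proposition~\ref{prop:conv} give
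\[
 \liminf_N\cS[\bar\ell^N,A^N](t_N,y_N)\ge v(t_0,y)\ge v(t_0,r)>v(t_0,\tfrac32r)\ge\limsup_N\partial_iU(t_N,x^N).
\]
As in Lemma~\ref{lem:level}, compactness turns this into a uniform positive lower bound. Since $\omega$ is bounded, \eqref{eq:lowmain} follows.
\end{proof}

\section{Back to the Finite-Population Control Problem}\label{sec:back}
Fix $\delta>0$, and put $s:=T-t$ and $\eps:=e^{-c_1N/s}$. Here $c_1>0$ is any constant so small that Propositions~\ref{prop:pair} and~\ref{prop:low} hold on $\fD_N(\delta/4)$ with $\eps^2$ in place of $\eps_N(t)$. On the interior states of this set, we then have
\begin{equation}\label{eq:almost}
 W_{ij}(t,x)\ge-\eps\qquad\text{whenever }x_i\ge\alpha\text{ and }\eps\le x_j\le x_i .
\end{equation}

\subsection{The loss of value}

\begin{lemma}\label{lem:onestep}
Let $z\in\fD_N(\delta)$ be interior, $z^*=\sT_\alpha z$, and $z'\in\cA(z)$. There is an interior $z''\in\cA(z)$ such that $z''_j=z'_j\vee(\eps\wedge z^*_j)$ for every receiver $j$ of $z'$, every receiver of $z''$ has a reserve of at least $\eps$, and
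\[
 U(t,z')\le U(t,z'')+CN\eps,\qquad U(t,z'')\le U(t,z^*)+\alpha\eps .
\]
\end{lemma}

\begin{proof}
Raise the receivers one at a time to the stated values. By \eqref{eq:raise}, this lowers $U$ by at most $CN\eps$. Then lower the donors by the same total amount, keeping each of them at or above $\kappa_\alpha(z)$. By \eqref{eq:lip}, this costs at most $CN\eps$ as well. The second inequality follows from \eqref{eq:transfer} and \eqref{eq:almost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Apply Lemma~\ref{lem:onestep} with $\delta/2$ in place of $\delta$. Together with \eqref{eq:highcut} and the continuity of $U$, it gives
\[
 U(u,z')\le U(u,z\oplus0)+\eps_N(t)
\]
for $t\le u<T$, $z\oplus0\in\fD_N(\delta/2)$ and $z'\in\cA(z)$. Now let $X$ be any admissible system started from $(t,x)$. The process $U(u,X_u)$ is a bounded martingale between allocations, and there are at most $N$ allocations. Stopping at $\beta\wedge T$, we obtain
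\[
 \EE[F(X_T)]\le U(t,x)+N\eps_N(t)+N\|f\|_\infty\PP[\beta\le T].
\]
The cutoff and truncated systems agree until $\beta$, so $V^{\rm cut}\ge U-N\|f\|_\infty\PP[\beta\le T]$. By Lemma~\ref{lem:surplus},
\begin{equation}\label{eq:VU}
 U-\eps_N(t)\le V^{\rm cut}\le V\le U+\eps_N(t)\qquad\text{on }\fD_N(\delta).
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Exact optimality}
The difference $V-U$ is caloric and exponentially small, so its derivatives are exponentially small too. We show that the positive terms in Propositions~\ref{prop:pair} and~\ref{prop:low} are larger.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:VU}, we may decrease $c_1$ so that $|V-U|\le\eps$ on $[t,T)\times\fD_N(\delta/4)$. Put
\[
 \xi:=\eps^{1/20}=e^{-c_1N/(20s)},\qquad c_0:=\frac{c_1}{400(T+1)} .
\]
For large $N$, the number $\xi$ is smaller than any given power of $s/N$, uniformly in $t$.

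\emph{Step 1: A lower bound for $W_{ij}$.}
Let $x\in\fD_N(\delta/2)$ be interior with $\cI(x)\le4c_0N$. We claim that
\begin{equation}\label{eq:strictU}
 \min_kx_k\ge2\xi,\qquad W_{ij}(t,x)\ge\xi\big((x_i-x_j)\wedge1\big)-\eps\quad\text{if }x_i\ge\alpha\text{ and }x_j<x_i .
\end{equation}
Let $\eta$ attain the minimum in \eqref{eq:I}, and put $\bar x:=\max_kx_k>\alpha$. Then $\eta\ge\alpha(4c_0N)^{-1/2}$ and $x_k\ge\eta e^{-4c_0N}$. This gives the first bound. For $x_j\le r$, the second follows from \eqref{eq:low}.

For $x_j>r$, put $h:=\eta^2\wedge(s/2)$. Consider the following three independent events for the free Brownian paths on $[t,t+h]$.
\begin{itemize}
\item No bank other than $i$ and $j$ reaches zero. Since $\PP[|B^1_1|<w]\ge(1+1/w)^{-2}$ for $w>0$, this has probability at least $\prod_k(1+\eta/x_k)^{-2}\ge e^{-8c_0N}$.
\item The difference of the paths of $i$ and $j$ stays positive. This has probability at least $c((x_i-x_j)\wedge1)$.
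\item Their sum decreases by at least $2\bar x$. This has probability at least $ce^{-2\bar x^2/h}\ge ce^{-8c_0N(1+2/s)}$.
\end{itemize}
On their intersection, bank $j$ reaches $r$ by time $t+h$, before any default and before meeting bank $i$. There we have $\omega(T-\sigma_j)\ge ce^{-r^2/s}$. Proposition~\ref{prop:pair} gives
\[
 W_{ij}(t,x)\ge c\big((x_i-x_j)\wedge1\big)\exp\Big(-\frac{16c_0(T+1)N+r^2}s\Big)-\eps .
\]
Since $16c_0(T+1)=c_1/25$, this proves \eqref{eq:strictU}.

\emph{Step 2: Strict comparison for the value function.}
Put $W^V_{ij}:=\partial_jV-\partial_iV$. We claim that
\begin{equation}\label{eq:strictV}
 W^V_{ij}(t,x)>0\qquad\text{if }x\in\fD_N(\delta/2),\quad\cI(x)\le3c_0N,\quad x_i\ge\alpha,\quad x_j<x_i .
\end{equation}
For $x$ as in Step~1, the cube of half-side $\xi$ around $x$ consists of interior states of $\fD_N(\delta/4)$. Lemma~\ref{lem:grad} gives $|\partial_k(V-U)(t,x)|\le2(N+1)\eps/\xi\le\xi^{18}$. So \eqref{eq:strictU} implies
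\begin{equation}\label{eq:biggap}
 W^V_{ij}(t,x)\ge\tfrac12\xi\big((x_i-x_j)\wedge1\big)\qquad\text{if }x_i\ge\alpha\text{ and }x_i-x_j\ge\xi^{10}.
\end{equation}
Now let $x$ be as in \eqref{eq:strictV}, with $x_i-x_j<\xi^{10}$. Let $\psi(w)$ be the value of $W^V_{ij}$ when $x_i$ is replaced by $x_j+w$. By symmetry, $\psi(0)=0$. The state with $w=\xi^{10}$ has $\cI\le4c_0N$, so \eqref{eq:biggap} gives $\psi(\xi^{10})\ge\frac12\xi^{11}$. Three applications of Lemma~\ref{lem:grad} bound the third derivatives of $V$ at these states by $CN^4\xi^{-3}\le\xi^{-4}$. Hence $|\psi''|\le2\xi^{-4}$, and
\[
 \frac{\psi(w)}w\ge\frac{\psi(\xi^{10})}{\xi^{10}}-\xi^6\ge\frac\xi2-\xi^6>0,\qquad0<w\le\xi^{10}.
\]
This proves \eqref{eq:strictV}.

\emph{Step 3: Comparison of allocations.}
Let $z$ be as in the theorem, put $z^*:=\sT_\alpha z$, and let $z'\in\cA(z)\setminus\{z^*\}$. If $z^*/2\le x\le z$ coordinatewise, then
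\[
 \log\Big(1+\frac\eta{x_k}\Big)\le2\log\Big(1+\frac\eta{z_k}\Big)+2\log\frac{z_k}{z^*_k},\qquad
 \sum_k\log\frac{z_k}{z^*_k}\le\frac\alpha{\kappa_\alpha(z)}\le1 .
\]
So $\cI(x)\le2\cI(z)+2\le3c_0N$ for all such $x$.

Suppose first that $z'\ge z^*/2$. Then \eqref{eq:strictV} applies along the segment from $z'$ to $z^*$. The identity \eqref{eq:transfer}, written for $V$, and \eqref{eq:gap} give $V(t,z')<V(t,z^*)$.

Otherwise, $z'_j<z^*_j/2$ for some $j$. By Step~1, $z^*_j\ge2\xi$. Hence the state $z''$ of Lemma~\ref{lem:onestep} satisfies $z^*_j-z''_j\ge\xi$. Apply \eqref{eq:transfer} to the segment from $z''$ to $z^*$. For $\vartheta\in[\frac12,\frac34]$ we have $x^\vartheta\ge z^*/2$, and by \eqref{eq:gap} every donor exceeds bank $j$ by at least $\xi/4$. We use \eqref{eq:strictU} for these terms and \eqref{eq:almost} for all others. This gives $U(t,z^*)-U(t,z'')\ge\xi^3/16-\alpha\eps$. Therefore
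\[
 V(t,z^*)-V(t,z')\ge\frac{\xi^3}{16}-CN\xi^{20}>0 .\qedhere
\]
\end{proof}

\subsection{Identification of the optimal control}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Constants may now depend on $K$. Let $X$ be the truncated system started from $(0,x)$, and let $c_0$ be the constant of Theorem~\ref{thm:exact} for $\delta/2$. Let $\mathcal E$ be the event that $\beta>T$ and that, at each default before $T$, the vector $z$ of remaining reserves satisfies $\cI(z)\le c_0N$. An optimal control always selects a maximizer in \eqref{eq:bellman}. By Theorem~\ref{thm:exact} and induction over the defaults, $X^*=X=X^{\rm cut}$ almost surely on $\mathcal E$. In view of Lemma~\ref{lem:surplus}, it suffices to find a fixed $\eta\in(0,1]$ such that, outside an event of probability $e^{-cN}$, both terms in \eqref{eq:I} are at most $c_0N/2$ at every default.

For the first term any $\eta$ works, since all reserves are at most $K+\max_i\sup_{[0,T]}B^i$.

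For the second term, let $Y^i$ be the Brownian motion reflected in $[0,\alpha]$, started from $x_i\wedge\alpha$ and driven by $B^i$. These processes are independent. The difference $X^i-Y^i$ can decrease only when $Y^i=0$ or when $X^i$ is cut to a level of at least $\alpha$. So $X^i\ge Y^i$ as long as bank $i$ is alive. Write $y:=x_i\wedge\alpha$. By the method of images, the density of $Y^i_u$ is at most $C/y$ on $[0,y/2]$. Hence $\EE[(Y^i_u)^{-1/2}]\le Cy^{-1/2}$. Put
\[
 S^j_u:=\sum_{i\ne j}\log\Big(1+\frac\eta{Y^i_u}\Big).
\]
By independence and \eqref{eq:initial},
\[
 \EE\big[e^{S^j_u/2}\big]\le\prod_i\Big(1+C\sqrt\eta\,(x_i\wedge\alpha)^{-1/2}\Big)\le e^{C\sqrt\eta N}.
\]
For a small fixed $\eta$, Markov's inequality gives $\PP[S^j_u>c_0N/2]\le e^{-c_0N/8}$ for all $j$ and $u\le T$.

It remains to pass from fixed times to the default time $\tau^j$ of bank $j$. Condition on $(B^i)_{i\ne j}$. This fixes the path $S^j$ and leaves $B^j$ a Brownian motion. Divide the path of $X^j$ into rounds that start when $X^j\le2r$ and end when it leaves $(0,3r)$. During a round, bank $j$ moves freely. The expected number of rounds before $T$ is at most $C$, and the Brownian first-passage density over a distance $y$ is at most $C/y^2$. So $\tau^j$ has a conditional density on $[0,T]$ that is bounded by $C(1+x_j^{-2})$. By \eqref{eq:initial}, this is at most $CN^4$. Consequently,
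\[
 \sum_j\PP\big[\tau^j\le T,\ S^j_{\tau^j}>c_0N/2\big]\le CN^5e^{-c_0N/8},
\]
which completes the proof.
\end{proof}

\begin{corollary}[The mean-field limit]\label{cor:mf}
Let Assumption~\ref{ass} hold. Suppose that the states $x^N$ satisfy \eqref{eq:initial} with fixed $\delta$ and $K$, and that their empirical measures converge weakly to $\mu_0$. Let $(\mu_t)$ be the optimal mean-field flow of \cite{GY} started from $\mu_0$. Under any optimal controls, and with defaulted banks placed at zero, the empirical measure at each time $t\le T$ converges weakly to $\mu_t$ in probability. Moreover, $V(0,x^N)/N\to\int f\,d\mu_T$.
\end{corollary}

\begin{proof}
The law $\mu_0$ has compact support, no atom at zero, and mean $m_0>\alpha$, as required in \cite{GY}. Put $H(t,a):=\int(y-a)^+\mu_t(dy)+\alpha\mu_t(\{0\})$. By \cite[Proposition~4.19]{GY}, the functions $H$ and $t\mapsto\mu_t(\{0\})$ are continuous, $H(t,0)=m_0$, and $(\partial_t-\frac12\partial_{aa})H$ is a non-negative measure carried by $\{H=\alpha\mu_t(\{0\})\}$. So $\int(y\wedge a)\,\mu_t(dy)=m_0-H(t,a)$ solves \eqref{eq:obstacle} on $[0,T]$ with $\varrho=m_0-\alpha$, and it therefore equals $D$. Proposition~\ref{prop:flow} and Theorem~\ref{thm:path} give the convergence of the measures. The convergence of the values follows by dominated convergence from
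\[
 \frac1NF(X^N_T)=Jp^N_T+\int_{(0,\infty)}D^N(T,a)\,(-dg)(a).\qedhere
\]
\end{proof}

\section{Potential Extensions and Further Directions}\label{sec:further}
We mention three questions that the present argument does not settle.

\paragraph{Every population size.}
We do not know whether the cutoff allocation is optimal for every $N$ and at every state. Proposition~\ref{prop:schur} is not a counterexample, since it compares two poor banks. An explicit value of $N_0$ would require quantitative versions of Proposition~\ref{prop:conv} and of the strict inequality in Lemma~\ref{lem:v}.

\paragraph{Payoffs without a survival reward.}
The condition $J>0$ produces the leading term in Lemma~\ref{lem:terminal}. For a payoff such as $x\wedge a$, an additional loss near the horizon may be almost free. The terminal layer would then need a different analysis.

\paragraph{Small capital margins.}
If the average reserve is at most $\alpha$, the cutoffs need not stay away from zero. The strip in which banks move independently is then lost. Even the window in which $\cR$ is of order $\sqrt N$ is open, because the error in Lemma~\ref{lem:surplus} is no longer small there.

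\appendix
\section{Appendix}
\subsection*{Two elementary estimates}

\begin{lemma}[Separation by reflection]\label{lem:reflect}
Let $\gamma:[0,h]\to[r,\infty)$ be continuous, let $Y$ be a Brownian motion started from $2r$, and put
\[
 Q(E):=\PP\big[\gamma<Y<3r\text{ on }[0,h],\ Y_h\in E\big].
\]
Then $L\,Q([r,r+r/L))\le Q((2r,3r))$ for every integer $L\ge1$.
\end{lemma}

\begin{proof}
Fix $b\in(r,2r]$. Reflect $Y$ about $b$ after its last visit to $b$ before time $h$, if there is such a visit. This map preserves the law of $Y$, because the signs of the excursions from $b$ are independent and symmetric given $|Y-b|$. Suppose that $\gamma<Y<3r$ on $[0,h]$ and $Y_h<b$. Then $Y$ has visited $b$, and its final piece lies in $(r,b)$. The reflected piece lies above the original one and below $2b-r\le3r$. Hence
\[
 Q(E)\le Q(2b-E)\qquad\text{for Borel }E\subset(r,b).
\]
Put $\eta:=r/L$ and $E:=(r,r+\eta)$, and take $b=r+(k+1)\eta/2$ for $k=L,\dots,2L-1$. The sets $2b-E=(r+k\eta,r+(k+1)\eta)$ are disjoint subsets of $(2r,3r)$. Summing over $k$ proves the lemma.
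\end{proof}

The second estimate is standard, but we need its dependence on the dimension. The proof is the barrier argument of \cite[Section~3.4]{GT}.

\begin{lemma}[Interior gradient bound]\label{lem:grad}
If $\Phi$ is caloric and $|\Phi|\le1$ on $[t,t+\xi^2]\times(x+[-\xi,\xi]^n)$, then $|\partial_k\Phi(t,x)|\le2(n+1)/\xi$ for every $k$.
\end{lemma}

\begin{proof}
We may take $x=0$ and $k=1$. On the half-cube $\{y_1\ge0\}$, the function
\[
 \xi^{-2}\Big(u-t+\sum_{l\ge2}y_l^2+(n+1)y_1(2\xi-y_1)\Big)
\]
is a supersolution. On the lateral and terminal boundary, it dominates the absolute value of the part of $\Phi$ that is odd in $y_1$. By the maximum principle, it does so everywhere. Evaluate at $u=t$ and $y=y_1e_1$, divide by $y_1$, and let $y_1\downarrow0$.
\end{proof}

\end{document}
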